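# Additive Hazard Rates without Sparsity: Nonnegative Smooth Backfitting and the Price of Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth backfitting estimator of an additive hazard can be negative and is then cut off at zero. We ask what can be estimated if nonnegativity is used from the start. We allow more covariates than individuals, time-dependent markers, censoring and truncation, and we assume neither sparsity nor weak dependence. Suppose that the components have two derivatives and the pairwise exposures have mixed Hölder smoothness $\gamma$. In very high dimension $d$, the minimax integrated absolute error is then of exact order $(\log d/n)^{\min\{1/5,\,\gamma/(2\gamma+1)\}}$. Dependence is therefore free if and only if $\gamma\ge1/3$, while bounded pairwise exposures alone admit no uniformly consistent estimator. For $\gamma=1$ the rate is attained by an unpenalised nonnegative smooth backfitting estimator. For every $\gamma$, no statistical query procedure with polynomially many queries has a better exponent than this estimator.

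## 1 Introduction

This paper determines how accurately an additive hazard
$$\alpha(t,z)=\alpha_0(t)+\alpha_1(z_1)+\dots+\alpha_d(z_d)\tag{1}$$
can be estimated from $n$ individuals when $d$ is very large, every covariate may matter, and the covariates may be strongly dependent.

Bischofberger, Hiabu, Mammen and Nielsen (2025), henceforth BHMN, estimate (1) for fixed $d$ by projecting the data onto a linear space of additive functions. This extends the smooth backfitting of Mammen, Linton and Nielsen (1999). Two features of their work prompt our question. First, their algorithm involves only one- and two-dimensional marginals of the exposure. Second, positivity is a recurring difficulty: their fit has to be cut off at zero, and their simulations discard covariate values to keep the true hazard positive.

We treat positivity as information. *Do nonnegativity and conditions on pairs of covariates suffice to estimate (1) in very high dimension? If so, how regular must the pairwise exposures be?*

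They suffice, and the regularity enters the optimal rate. If the pairwise exposures have smoothness $\gamma$ in each argument, the minimax rate is
$$\rho=\Big(\frac{\log d}{n}\Big)^{\min\{1/5,\ \gamma/(2\gamma+1)\}}.\tag{2}$$
Upper and lower bounds agree up to constants (Theorem 2). The role of $\gamma$ is unusual, because the loss is integrated against the exposure itself. In fixed dimension, rates for such a loss require no smoothness of the design.

We also give a practical estimator, which replaces the linear space of BHMN by a cone. It has rate $(\log d/n)^{\gamma/(4\gamma+1)}$ and is thus optimal for $\gamma=1$ (Theorem 1). For $\gamma<1$ our optimal estimator needs an exhaustive search. Theorem 3 shows that the gap between the two exponents cannot be reduced in the statistical query model of computation.

## 2 High-dimensional additive hazards and related literature

Existing high-dimensional theory mostly restricts the number or the total norm of the components. For additive regression see Raskutti, Wainwright and Yu (2012), Yuan and Zhou (2016), Tan and Zhang (2019), and the penalised smooth backfitting of Lee, Park, Mammen and Park (2024). Raskutti et al. also observe that a global bound on the regression function can improve the rate. For additive hazards, Lin and Lv (2013) treat sparse linear effects. Gaïffas and Guilloux (2012) prove oracle inequalities for the Lasso with a general dictionary, in terms of the $\ell_1$ norm or the sparsity of an approximation.

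Our class does not lie in a fixed ball for the sum of the components' $L^2$ or Sobolev norms, and it is not uniformly bounded. It contains hazards made of $w^{-3}$ bumps of width $w$ and height $w^2$, one per covariate. Their $L^2$ norms add up to order $w^{-1/2}$, and the supremum of the hazard is of order $w^{-1}$.

Ferrere, Gamboa and Loubes (2026) study additive regression without sparsity under dependence. They assume $d=o(n)$ and dimension-free bounds on the joint density. Design smoothness enters their rates because their function class is defined through the marginal densities. Our smoothness condition on the hazard does not involve the design.

Slawski and Hein (2013) and Meinshausen (2013) showed that sign constraints can replace an $\ell_1$ penalty in linear regression. Theorem 1(b) is a counting process version of the slow-rate bound of Slawski and Hein. Lu, Goeman and Putter (2020) impose nonnegativity on the whole covariate cube in Aalen's linear model. The view of constrained smoothing as a projection is due to Mammen, Marron, Turlach and Wand (2001).

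To our knowledge, the rate (2), the threshold $\gamma=1/3$ and the computational gap are new. The main step is an entropy bound that uses only pairwise exposures (Lemma 4).

## 3 The additive hazard model

We observe $n$ independent copies $(N_i,Y_i,Z_i)$ of processes $(N,Y,Z)$ on $[0,1]$. The counting process $N$ starts at zero and has at most one jump. The at-risk indicator $Y(t)\in\{0,1\}$ and the marker $Z(t)\in[0,1]^d$ are predictable. Put $X(t)=(t,Z(t))\in\mathcal X=[0,1]^{d+1}$. The intensity of $N$ is $\alpha(X(t))Y(t)$, where $\alpha$ is bounded and measurable; the size of the bound is never used. This covers independent right censoring and left truncation.

The exposure and occurrence measures are
$$Ef=\mathbb E\int_0^1 f(X(t))Y(t)\,dt,\qquad Of=\mathbb E\int_0^1 f(X(t))\,dN(t)=E(\alpha f).$$
Their sample versions are $E_n$ and $O_n$. All four measures have mass at most one. We write $E_j$, $O_j$ and $E_{jl}$ for marginal densities, $j,l=0,\dots,d$. Fix $L\ge1$ and $\gamma\in[0,1]$.

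**A1** The densities $E_j$ and $O_j$ exist, with $L^{-1}\le E_j\le L$ and $O_j\le L$.

**A2** The hazard has the form (1) and is nonnegative on $\mathcal X$. Each $\alpha_j'$ exists and is Lipschitz with constant $L$.

**A3** For $j\ne l$ the density $E_{jl}$ exists, and for all $x,u,y,v\in[0,1]$,
$$|E_{jl}(u,v)-E_{jl}(x,v)-E_{jl}(u,y)+E_{jl}(x,y)|\le L|u-x|^\gamma|v-y|^\gamma .$$

Let $\mathcal P_\gamma$ be the set of laws satisfying A1–A3. Up to the value of $L$, bounded $E_{jl}$ satisfy A3 with $\gamma=0$, Lipschitz $E_{jl}$ with $\gamma=1/2$, and $E_{jl}$ with a bounded mixed derivative with $\gamma=1$. Lemma 5 gives latent factor examples, in which all pairwise correlations may stay away from zero.

Nonnegativity on all of $\mathcal X$ is automatic if the exposure is positive everywhere, as BHMN assume in their theory. It can fail if part of the cube is excluded, as in their simulations.

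Under A2 put $g_j=\alpha_j-\min\alpha_j$, and add $\min\alpha=\sum_j\min\alpha_j\ge0$ to $g_0$. Then $\alpha=\sum_jg_j$ with all $g_j\ge0$. Since nobody has more than one event,
$$\sum_j\int_0^1 g_j(u)\,du\le L\sum_j\int_0^1 g_j(u)E_j(u)\,du=L\,O(\mathcal X)\le L .$$
Hence $\alpha$ belongs to
$$\mathcal F=\Big\{\sum_jg_j(u_j):\ g_j\ge0,\ \ \sum_j\int g_j\le L,\ \ g_j'\text{ is $L$-Lipschitz}\Big\}.$$

Our loss is $\|\hat\alpha-\alpha\|_1=E|\hat\alpha-\alpha|$. It controls survival predictions. For constant covariates and $\hat\alpha\ge0$, Duhamel's formula gives
$$\sup_{t\le1}|\hat S(t|z)-S(t|z)|\le\int_0^1|\hat\alpha-\alpha|(t,z)\,S(t|z)\,dt .$$
If there is no truncation and no censoring before time one, the right side integrates over the law of $Z$ to $\|\hat\alpha-\alpha\|_1$.

Throughout, $d\ge n\ge2$. For smaller $d$, the upper bounds hold with $\log n$ in place of $\log d$, by the same proofs. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $L$, $\gamma$ and the kernel below.

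## 4 The nonnegative smooth backfitting estimator

### 4.1 The estimator as a projection onto a cone

**A4** The kernel $k$ is a symmetric Lipschitz probability density, positive on $(-1,1)$ and zero elsewhere.

For $h\le1/2$ and $x,u\in[0,1]$ let
$$k_h(x,u)=\frac{k((x-u)/h)}{\int_0^1k((s-u)/h)\,ds},$$
so that $\int k_h(x,u)\,dx=1$. For $x,u\in\mathcal X$ let $K_h(x,u)=\prod_jk_h(x_j,u_j)$.

A local linear fit attaches to each $x\in[0,1]$ a line on the window $W_x=[x-h,x+h]\cap[0,1]$. We parametrise it by its values at the two ends. Let $e_+(x,\cdot)$ be the affine function that is zero at the left end of $W_x$ and one at the right end. Put $e_-=1-e_+$ and $e=(e_-,e_+)^T$. An additive local linear fit is
$$\theta(x,u)=\sum_{j=0}^d\theta_j(x_j,u_j),\qquad \theta_j(x_j,u_j)=\lambda_j(x_j)^Te(x_j,u_j),$$
with square integrable $\lambda_j:[0,1]\to\mathbb R^2$.

Write $a=(j,x,\pm)$, and let $da$ denote summation over $j$ and the sign together with integration over $x$. The corresponding norms of the coefficients are $|\lambda|_1$ and $|\lambda|_2$. With the *atoms* $\psi_a(u)=e_\pm(x,u_j)k_h(x,u_j)\ge0$, the fitted function is
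$$\bar\theta(u)=\int\theta(x,u)K_h(x,u)\,dx=\int\lambda(a)\psi_a(u)\,da .$$
Define
$$\|\theta\|_n^2=\iint\theta(x,u)^2K_h(x,u)\,dx\,E_n(du),\qquad Q_n(\theta)=\|\theta\|_n^2-2O_n\bar\theta ,$$
and define $\|\theta\|$ in the same way with $E$. For functions of $u$ alone, these are the $L^2(E_n)$ and $L^2(E)$ norms. Jensen's inequality gives $\|\bar\theta-f\|\le\|\theta-f\|$ for any such function $f$, and likewise for $\|\cdot\|_n$.

Up to a term free of $\theta$, $Q_n$ is the local linear criterion of BHMN with Lebesgue weight. Unconstrained minimisation fails when $d\ge n$ and the covariates are constant in time. Some nonzero affine function then vanishes at all $Z_i$, and any multiple of it can be added to a solution. Cutting off at zero does not repair this.

We minimise instead over the cone $\mathcal C=\{\theta:\lambda\ge0\}$, on which every local line is nonnegative on its window. Let $\hat\theta\in\mathcal C$ satisfy $Q_n(\hat\theta)\le\inf_{\mathcal C}Q_n+1/n$. Its fitted function $\hat\alpha$ is the *nonnegative smooth backfitting estimator*. It is both additive and nonnegative.

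### 4.2 The backfitting algorithm

Let $\psi_{j,x}$ be the vector of the two atoms at $(j,x)$.

1. Compute $O_n\psi_{j,x}$, $\hat S_{jl}(x,y)=E_n(\psi_{j,x}\psi_{l,y}^T)$ and
$$\hat M_j(x)=\int e(x,u_j)e(x,u_j)^Tk_h(x,u_j)\,E_n(du).$$
2. Start from $\lambda=0$.
3. For $j=0,\dots,d$ in turn and for every $x$, set
$$\hat R_j(x)=O_n\psi_{j,x}-\sum_{l\ne j}\int\hat S_{jl}(x,y)\lambda_l(y)\,dy,\qquad 
\lambda_j(x)=\operatorname*{arg\,min}_{v\in[0,\infty)^2}\big\{v^T\hat M_j(x)v-2v^T\hat R_j(x)\big\}.$$
4. Repeat step 3. Call the result of the $m$th sweep $\theta^{[m]}$.

Each update minimises $Q_n$ over one component. Without the sign constraint, it is the usual local linear smooth backfitting update.

### 4.3 Asymptotic properties of the nonnegative estimator

**Theorem 1 (Nonnegative smooth backfitting estimator).** *Assume A1 and A4, and let $C_0\log d/n\le h\le1/2$ for a sufficiently large constant $C_0$. There is an event $\Omega_n$ of probability at least $1-1/n$ with the following properties.*

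*(a) On $\Omega_n$, $Q_n$ attains its minimum over $\mathcal C$, and $Q_n(\theta^{[m]})$ converges to this minimum.*

*(b) On $\Omega_n$, $\|\theta-\alpha\|_n$ has a minimiser $\theta^\dagger$ over $\mathcal C$, and $\|\hat\theta-\theta^\dagger\|_n^2\le C\{\log d/(nh)\}^{1/2}$.*

*(c) If A2 and A3 also hold, then*
$$\mathbb E\big[\|\hat\alpha-\alpha\|_1\mathbf 1_{\Omega_n}\big]\le C\Big\{h^\gamma+\Big(\frac{\log d}{nh}\Big)^{1/4}\Big\}.$$
*For $\gamma>0$ and $\log d=o(n)$, the choice $h=(\log d/n)^{1/(4\gamma+1)}$ gives the rate $(\log d/n)^{\gamma/(4\gamma+1)}$.*

Appendix A.1 contains the proof.

**Remark 1.** Part (b) needs no additivity, no smoothness and no condition on the dependence. The projection interpretation stressed by BHMN therefore survives in high dimension, with the closest nonnegative additive fit as target.

## 5 Optimal rates under dependence

### 5.1 A minimum distance estimator

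The classes $\mathcal P_\gamma$ decrease in $\gamma$, and (2) is constant for $\gamma\ge1/3$. In this construction we therefore replace $\gamma$ by $\min(\gamma,1/3)$. Put $b=(\log d/n)^{1/(2\gamma+1)}$.

The components of functions in $\mathcal F$ are uniformly bounded and Lipschitz, so $\mathcal F$ contains a finite $1/n$-net $\mathcal F_n$ for the supremum norm. Let $\mathcal G=\{f^b:f\in\mathcal F_n\}$, where $f^b$ is the explicit smoothing of $f$ at bandwidth $b$ constructed in Lemma 1. Let $M=\lceil\exp(C_1n\rho^2)\rceil$ for a large constant $C_1$. Split the sample into two halves, with empirical measures $E_n',O_n'$ and $E_n'',O_n''$.

1. Choose $f_1\in\mathcal G$ arbitrarily. For $m=2,\dots,M$, let $f_m$ maximise $\min_{i<m}E_n'|f-f_i|$ over $f\in\mathcal G$.
2. Put $\tilde f_m=\min(f_m,1/\rho)$, and let $\mathcal D$ consist of the sets $\{\tilde f_m>\tilde f_{m'}\}$.
3. Let $\tilde\alpha$ be a function $\tilde f_m$ that minimises $\max_{D\in\mathcal D}|E_n''(\tilde f_m\mathbf 1_D)-O_n''(D)|$.

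Selection from an empirical cover goes back to Buescher and Kumar (1996); see also Rakhlin, Sridharan and Tsybakov (2017). Step 3 is the method of Yatracos (1985), applied to expected and observed numbers of events.

### 5.2 The minimax rate

**Theorem 2 (Minimax rate).** *Let $\rho$ be given by (2) and let $n\ge n_0$.*

*(a) If $\gamma\in(0,1]$ and $n\le d\le\exp(n^{1/16})$, then $\sup_{\mathcal P_\gamma}\mathbb E\|\tilde\alpha-\alpha\|_1\le C\rho$.*

*(b) Let $\gamma\in[0,1]$, $n^7\le d\le e^n$ and $L\ge L_0$, where $L_0$ is an absolute constant. Then every estimator $\check\alpha$ satisfies*
$$\sup_{\mathcal P_\gamma}\mathbb P\big(\|\check\alpha-\alpha\|_1\ge c\rho\big)\ge1/4 .$$
*For $\gamma\ge1/3$, the condition $d\ge n^7$ can be weakened to $d\ge n$.*

The two parts are proved in Appendices A.2 and A.3.

**Remark 2.** The lower bound $(\log d/n)^{1/5}$ already holds for independent uniform covariates. So for $\gamma\ge1/3$, dependence does not change the rate, however strong it is. For $\gamma<1/3$ it does. The reason is that many tiny, narrow effects can add up to a substantial one when a hidden factor makes them occur together. For $\gamma=0$ this rules out uniform consistency, although all pairwise exposures in our examples are bounded above and away from zero.

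**Remark 3.** We have not optimised the range of $d$. In particular, we do not determine the rate for $\gamma<1/3$ and $d<n^7$. The estimator $\tilde\alpha$ uses $\gamma$ and $L$, and it is not computationally feasible.

### 5.3 A computational limit

A statistical query procedure sees the data only through averages, each known up to sampling error. We use the model $\mathrm{VSTAT}(n)$ of Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). A query is a function $q$ of one individual's record, with values in $[0,1]$. If its mean is $p$, then any answer within
$$\max\big\{1/n,\ \sqrt{p(1-p)/n}\big\}$$
of $p$ is admissible. Queries may depend on earlier answers.

**Theorem 3 (Statistical query lower bound).** *Let $\gamma\in(0,1]$, $L\ge L_0$, $\nu\ge1$, $d\ge n^7$ and $n\ge n_0$. For every deterministic procedure with at most $d^\nu$ queries, there are a law in $\mathcal P_\gamma$ and admissible answers such that its output $f$ satisfies*
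$$\|f-\alpha\|_1\ge c\,n^{-\gamma/(4\gamma+1)}.$$
*Here $c$ and $n_0$ may also depend on $\nu$.*

Appendix A.4 contains the proof.

**Remark 4.** For $d$ polynomial in $n$, this is the rate of Theorem 1 up to a logarithmic factor. It is polynomially slower than (2) for every $\gamma\in(0,1)$. Theorem 3 is not a statement about all polynomial-time algorithms. Gaps of this kind are known for sparse mixture models (Fan, Liu, Wang and Yang, 2018).

## Appendix

### A.1 Asymptotic theory for the nonnegative estimator

Let $1/n\le h\le1/2$. The denominator of $k_h$ lies in $[h/2,h]$, and $W_x$ contains an interval of length $h/2$ on which $k_h(x,\cdot)\ge c/h$. Hence every affine function $p$ satisfies
$$c\max_{W_x}|p|^i\le\int|p(u)|^ik_h(x,u)\,du\le2\max_{W_x}|p|^i,\qquad i=1,2.\tag{3}$$

Under A1 we have $0\le\psi_a\le C/h$, $E\psi_a\le C$ and $O\psi_a\le C$. The atoms are Lipschitz in $x$ with constant $C/h^2$, uniformly in $u$. Rounding $x$ to a grid of mesh $n^{-4}$ therefore changes an atom by at most $Cn^{-2}$, and leaves at most $d^C$ *grid atoms*. The same statements hold for the entries of $ee^Tk_h$.

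We use two forms of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10 and Corollary 2.6). First, if $V_i\ge0$ are i.i.d. with mean $\mu$ and $\mathbb EV_i^m\le m!\,H^{m-1}\mu$ for all $m\ge2$, then
$$\mathbb P\big(|\bar V-\mu|>2\sqrt{H\mu t/n}+Ht/n\big)\le2e^{-t}.\tag{4}$$
Second, consider $M\ge2$ averages, each of $n$ centred i.i.d. variables bounded by $H$ and with variance at most $\sigma^2$. The expected maximum of their absolute values is at most
$$C\big(\sigma\sqrt{\log M/n}+H\log M/n\big).\tag{5}$$

On the set $\mathcal W=\{\omega=(j,x,u):|u-x|\le h\}$ define
$$G\big((j,x,u),(l,y,v)\big)=\mathbf 1_{j\ne l}\big\{E_{jl}(u,v)-E_{jl}(x,v)-E_{jl}(u,y)+E_{jl}(x,y)\big\}.$$
Under A3, $|G|\le Lh^{2\gamma}$.

The first lemma gives a nonnegative approximation that preserves mass locally. This keeps the $d+1$ approximation errors from adding up.

**Lemma 1.** *Assume A1, A3 and A4. For each $f=\sum_jg_j\in\mathcal F$ there is $\theta^f\in\mathcal C$, not depending on $E$, with $|\lambda^f|_1\le C$ and $\|\theta^f-f\|\le Ch^\gamma$.*

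*Let $f^h$ be its fitted function. Then $f^h-f=\sum_j\beta_j^f(u_j)$, where $|\beta_j^f|\le Ch^2$ and $\sum_j\int|\beta_j^f|\le2L$. Moreover, there are signed measures $\mu_f$ on $\mathcal W$, of total variation at most $2L$, such that*
$$\sum_{j\ne l}E\big(\beta_j^f\beta_l^{f'}\big)=\iint G\,d\mu_f\,d\mu_{f'}\qquad\text{for all }f,f'\in\mathcal F.\tag{6}$$

*Proof.* Fix $j$ and $x$. The affine function $p(u)=g_j(x)+g_j'(x)(u-x)+Lh^2/2$ satisfies $0\le g_j\le p\le g_j+Lh^2$ on $W_x$. Put
$$\theta_j^f(x,u)=\tau p(u),\qquad \tau=\frac{\int g_j(u)k_h(x,u)\,du}{\int p(u)k_h(x,u)\,du}\in[0,1].$$
Since $\int(1-\tau)p\,k_h\,du\le2Lh^2$, inequality (3) gives $(1-\tau)p\le Ch^2$ on $W_x$. So $r_j(x,u)=\theta_j^f(x,u)-g_j(u)$ satisfies
$$|r_j(x,u)|\le Ch^2\ \text{ for }u\in W_x,\qquad\int r_j(x,u)k_h(x,u)\,du=0.\tag{7}$$
In particular $\iint\theta_j^fk_h\,du\,dx=\int g_j$, and (3) yields $|\lambda^f|_1\le C$.

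Let $\mu_f$ have density $r_j(x,u)k_h(x,u)$, and let $\beta_j^f(u)=\int r_j(x,u)k_h(x,u)\,dx$. As $|r_j|\le\theta_j^f+g_j$, the total variation of $\mu_f$ is at most $2\sum_j\int g_j\le2L$. The bounds on $\beta_j^f$ follow.

By (7), the last three terms of $G$ integrate to zero against $\mu_f\otimes\mu_{f'}$. This proves (6). Finally, because $K_h$ is a product kernel,
$$\|\theta^f-f\|^2=\sum_j\iint r_j^2\,k_h\,E_j(u)\,dx\,du+\iint G\,d\mu_f\,d\mu_f\le Ch^2+Ch^{2\gamma}.\qquad\square$$

**Lemma 2.** *Let $\xi_a=O_n\psi_a-E_n(\alpha\psi_a)$. Under the conditions of Theorem 1 there is an event $\Omega_n$, of probability at least $1-1/n$, on which for all $j$, $x$ and $a$,*
$$\hat M_j(x)\succeq cI,\qquad O_n\psi_a+E_n(\alpha\psi_a)\le C,\qquad|\xi_a|\le C\sqrt{\log d/(nh)} .$$

*Proof.* Let $0\le\varphi\le H$. The variables $\int\varphi(X)\,dN$ and $\int\varphi(X)Y\,dt$ are at most $H$, so (4) applies to them.

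It also applies to $V=\int_0^1v(t)\,dt$ with $v=\varphi(X)\alpha(X)Y$. Indeed, given the history up to $t$, the conditional mean of $\int_t^1v$ equals that of $\int_{(t,1]}\varphi(X)\,dN$, which is at most $H$. Successive conditioning gives
$$\mathbb EV^m=m!\,\mathbb E\int_{t_1<\dots<t_m}v(t_1)\cdots v(t_m)\,dt\le m!\,H^{m-1}\mathbb EV .$$

Apply (4) with $t=C\log d$ to the grid atoms, to the entries of $ee^Tk_h$ on the grid, and to $\varphi=1$, and take a union bound. The choice $\varphi=1$ gives $E_n\alpha\le C$, so rounding to the grid costs at most $Cn^{-2}$ in every average. Thus $O_n\psi_a$, $E_n(\alpha\psi_a)$ and the entries of $\hat M_j(x)$ are all within $C\sqrt{\log d/(nh)}$ of their means.

The first two have the common mean $O\psi_a\le C$. By A1 and (3), $\mathbb E\hat M_j(x)\succeq cI$. The claim follows when $C_0$ is large. $\square$

**Lemma 3.** *Assume A1, A4 and $nh\ge\log d$. Let $\Delta_h$ be the supremum of $\big|E_n|f|-E|f|\big|$ over $f=\int\lambda(a)\psi_a\,da$, with $\lambda$ signed and $|\lambda|_1\le1$. Then $\mathbb E\Delta_h\le C\sqrt{\log d/(nh)}$.*

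*Proof.* Let $U_i$ be uniform on $[0,1]$ and $\epsilon_i$ random signs, all independent of each other and of the data. Given the data, $E_n|f|$ is the conditional mean of $n^{-1}\sum_i|Y_i(U_i)f(X_i(U_i))|$. Jensen's inequality, symmetrisation and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\Delta_h\le4\,\mathbb E\sup_a\Big|\frac1n\sum_i\epsilon_iY_i(U_i)\psi_a(X_i(U_i))\Big| .$$
Round to grid atoms and use (5) with $H=C/h$ and $\sigma^2=C/h$. $\square$

**Proof of Theorem 1.** We work on $\Omega_n$ and regard $Q_n$ as a function of $\lambda$.

(a) On $\mathcal C$ all cross terms are nonnegative, so $\|\theta\|_n^2\ge\sum_j\|\theta_j\|_n^2\ge c|\lambda|_2^2$. Thus $Q_n$ is continuous, convex and coercive on a closed convex subset of a Hilbert space. It has a minimiser $\lambda^*$, and the iterates are bounded.

Since $\hat M_j\succeq cI$, each update lowers $Q_n$ by at least $c$ times the squared length of the step. Hence $|\lambda^{[m+1]}-\lambda^{[m]}|_2\to0$. Let $\lambda^{[m,j]}$ denote the coefficients just after component $j$ is updated in sweep $m+1$. Optimality of that update gives $\langle\nabla_jQ_n(\lambda^{[m,j]}),\lambda_j^{[m+1]}-\lambda_j^*\rangle\le0$. By convexity,
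$$Q_n(\lambda^{[m+1]})-Q_n(\lambda^*)\le\sum_j\big\langle\nabla_jQ_n(\lambda^{[m+1]})-\nabla_jQ_n(\lambda^{[m,j]}),\ \lambda_j^{[m+1]}-\lambda_j^*\big\rangle .$$
The right side tends to zero because the gradient is Lipschitz.

(b) We have $E_n\psi_a\ge c$, since $e_\pm\ge e_\pm^2$ on $W_x$. So on $\mathcal C$,
$$c|\lambda|_1\le E_n\bar\theta\le\|\theta\|_n .$$
The inequality $Q_n(\hat\theta)\le Q_n(0)+1/n$ now gives $c^2|\hat\lambda|_1^2\le C|\hat\lambda|_1+1/n$. Hence $|\hat\lambda|_1\le C$.

The same arguments apply to $\|\theta\|_n^2-2E_n(\alpha\bar\theta)$. They show that $\theta^\dagger$ exists and that $|\lambda^\dagger|_1\le C$. Now
$$Q_n(\theta)=\|\theta-\alpha\|_n^2-\|\alpha\|_n^2-2\int\lambda(a)\xi_a\,da .$$
The projection inequality for convex sets therefore gives
$$\|\hat\theta-\theta^\dagger\|_n^2\le\|\hat\theta-\alpha\|_n^2-\|\theta^\dagger-\alpha\|_n^2\le2|\hat\lambda-\lambda^\dagger|_1\sup_a|\xi_a|+1/n ,$$
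and Lemma 2 proves (b).

(c) Apply Lemma 1 to $\alpha\in\mathcal F$. The coefficients of $\hat\alpha-\alpha^h$ have $L^1$ norm at most $C$, and $\|\theta^\dagger-\alpha\|_n\le\|\theta^\alpha-\alpha\|_n$. Thus
$$\begin{aligned}\|\hat\alpha-\alpha\|_1&\le\|\alpha^h-\alpha\|+E_n|\hat\alpha-\alpha^h|+C\Delta_h\\&\le Ch^\gamma+\|\hat\theta-\theta^\dagger\|_n+2\|\theta^\alpha-\alpha\|_n+C\Delta_h .\end{aligned}$$
Take expectations. Use (b), Lemma 3 and $\mathbb E\|\theta^\alpha-\alpha\|_n^2=\|\theta^\alpha-\alpha\|^2\le Ch^{2\gamma}$. $\square$

### A.2 Asymptotic theory for the minimum distance estimator

The smoothing error $f^h-f$ can be of size $h^\gamma$, far larger than $h$. The next lemma shows that it nevertheless ranges over a small set.

**Lemma 4 (Entropy from pairwise exposures).** *Assume A1 and A3 with $\gamma>0$, and let $1/n\le\varepsilon\le1/2$. Then $\mathcal F$ can be partitioned into at most*
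$$\exp\big\{C\varepsilon^{-3}\log d+C\varepsilon^{4\gamma-4}(\log d)^2\big\}$$
*sets of $L^2(E)$-diameter at most $C\varepsilon$.*

*Proof.* Use Lemma 1 with $h=\varepsilon$. We give each $f\in\mathcal F$ two labels.

The first comes from Maurey's sampling argument (Pisier, 1981). For a fixed constant $C_*$, the function $f^h$ is the mean of a random function that equals either $0$ or some $C_*\psi_a$. Since $\|\psi_a\|^2\le C/h$, the average of $m_1=\lceil h^{-3}\rceil$ independent copies has mean squared distance at most $C/(hm_1)\le Ch^2$ from $f^h$. Pick a realisation that is this close and round it to grid atoms. This is the first label. It takes at most $d^{Cm_1}$ values.

The second comes from sampling in the supremum norm, as in Althöfer (1994) and Lipton, Markakis and Mehta (2003). Write $G\mu(\omega')=\int G(\omega,\omega')\,\mu(d\omega)$. By A3, $G$ is $\gamma$-Hölder with constant $L$ in each of its four real arguments. Choose an $h^{2/\gamma}$-net $\mathcal W_0\subset\mathcal W$ with at most $d^C$ points. Rounding to $\mathcal W_0$ changes $G$ by at most $Ch^2$.

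The measure $\mu_f$ is the mean of a random measure that equals either $0$ or some $\pm2L\delta_\omega$. Average $m_2=\lceil h^{4\gamma-4}\log d\rceil$ independent copies. By Hoeffding's inequality and a union bound, some realisation $\mu$ satisfies
$$\max_{\mathcal W_0}|G\mu-G\mu_f|\le Ch^{2\gamma}\sqrt{\log d/m_2}\le Ch^2 .$$
Round its points to $\mathcal W_0$ and call the result $\tilde\mu_f$. Then $\sup_{\mathcal W}|G\tilde\mu_f-G\mu_f|\le Ch^2$. This is the second label. It takes at most $d^{Cm_2}$ values.

Suppose that $f$ and $f'$ share both labels. Then $\|f^h-f'^h\|\le Ch$. By Lemma 1,
$$\begin{aligned}\|(f^h-f)-(f'^h-f')\|^2&=\sum_jE(\beta_j^f-\beta_j^{f'})^2+\int(G\mu_f-G\mu_{f'})\,d(\mu_f-\mu_{f'})\\&\le L\cdot Ch^2\cdot4L+Ch^2\cdot4L .\end{aligned}$$
Hence $\|f-f'\|\le Ch$. $\square$

**Proof of Theorem 2(a).** We may assume $\gamma\le1/3$. Then
$$\rho=b^\gamma=\sqrt{\log d/(nb)},\qquad n\rho^2=\rho^{-1/\gamma}\log d .$$

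*Step 1: the size of $\mathcal G$.* Apply Lemma 4 with $\varepsilon=\rho$. Since $1/\gamma\ge3$, we have $\rho^{-3}\log d\le n\rho^2$. The inequality $\rho^{4\gamma-4}(\log d)^2\le n\rho^2$ is equivalent to
$$\log d\le(n/\log d)^{(1-2\gamma)^2/(1+2\gamma)} .$$
It holds because the exponent is at least $1/15$ and $(\log d)^{16}\le n$. For large $C_1$, the partition therefore has at most $M$ sets. Lemma 1 gives $\|f^b-f\|\le C\rho$ on $\mathcal F$. So $\mathcal G$ is a union of at most $M$ sets of $L^1(E)$-diameter at most $C\rho$, and it contains a function within $C\rho$ of $\alpha$.

*Step 2: the candidates.* Let $\Delta_b$ be as in Lemma 3, for the first half of the sample. On $\mathcal G$, the $L^1(E_n')$ and $L^1(E)$ distances differ by at most $C\Delta_b$. Let $R=\max_{f\in\mathcal G}\min_mE_n'|f-f_m|$. A maximiser and $f_1,\dots,f_M$ form $M+1$ functions at mutual empirical distance at least $R$. Two of them lie in the same set from Step 1, so $R\le C\rho+C\Delta_b$. Consequently $\min_m\|f_m-\alpha\|_1\le C\rho+C\Delta_b$.

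Lemma 1 with $h=1/2$ shows that $\|f\|\le C$ on $\mathcal F$, and hence on $\mathcal G$. Thus $\|f_m-\tilde f_m\|_1\le\rho\|f_m\|^2\le C\rho$. By Lemma 3,
$$\mathbb E\min_m\|\tilde f_m-\alpha\|_1\le C\rho.\tag{8}$$

*Step 3: the selection.* Put $J(f)=\max_{D\in\mathcal D}|E((f-\alpha)\mathbf 1_D)|$, so that $J(f)\le\|f-\alpha\|_1$. Also put
$$\Delta''=\max_{m,D}|(E_n''-E)(\tilde f_m\mathbf 1_D)|+\max_D|(O_n''-O)(D)| .$$
For every $m$, the definition of $\tilde\alpha$ gives $J(\tilde\alpha)\le J(\tilde f_m)+2\Delta''$. Both $\{\tilde\alpha>\tilde f_m\}$ and $\{\tilde f_m>\tilde\alpha\}$ belong to $\mathcal D$, so $\|\tilde\alpha-\tilde f_m\|_1\le2J(\tilde\alpha)+2J(\tilde f_m)$. Therefore
$$\|\tilde\alpha-\alpha\|_1\le5\min_m\|\tilde f_m-\alpha\|_1+4\Delta''.$$
Given the first half of the sample, $\Delta''$ involves at most $2M^3$ averages. Their summands are bounded by $1/\rho$ and have second moments at most $C$. By (5),
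$$\mathbb E\Delta''\le C\big\{\sqrt{\log M/n}+\log M/(n\rho)\big\}\le C\rho .$$
Together with (8), this proves (a). $\square$

### A.3 The minimax lower bound

In all examples the covariates are constant in time, there is no truncation, and censoring occurs only at time one.

**Lemma 5.** *Let $\alpha=1+\sum_{j\ge1}g_j(z_j)$, where $0\le g_j\le1$, $|g_j'|\le1$, $|g_j''|\le1$ and $\sum_j\int g_j\le1$. Suppose that, given some latent variable, the $Z_j$ are independent with densities $p_j\in[1/2,3/2]$ satisfying $|p_j(u)-p_j(x)|\le|u-x|^\gamma$. Then A1–A3 hold with an absolute constant $L_0$, and $L_0^{-1}\le E_{jl}\le L_0$.*

*Proof.* The claims are preserved under mixing of the covariate law, so we condition on the latent variable. The exposure then has density $e^{-t}\prod_jq_j(t,z_j)$, where $q_j=p_je^{-tg_j}\in[1/(2e),3/2]$. Both $q_j$ and $\partial_tq_j$ are $\gamma$-Hölder in $z_j$, with an absolute constant.

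Put $m_j(t)=\int q_j(t,z)\,dz$. By Jensen's inequality, any product of distinct $m_j$ lies in $[e^{-3/2},1]$. Its derivative is bounded by $\sum_j\int g_jp_j\le3/2$. For distinct $j,l\ge1$,
$$E_{0j}(t,u)=e^{-t}q_j(t,u)\prod_{i\ne j}m_i(t),\qquad E_{jl}(u,v)=\int_0^1e^{-t}q_j(t,u)q_l(t,v)\prod_{i\ne j,l}m_i(t)\,dt .$$
These formulas give A3 and the bounds on the exposures. Finally, $O_j\le p_j$ for $j\ge1$, and $O_0=-E_0'\le5/2$. $\square$

Fix smooth functions $\chi$ and $\phi$ on $\mathbb R$, supported in $[0,1]$, with
$$0\le\chi\le\tfrac18,\quad|\chi'|,|\chi''|,|\phi'|\le1,\quad|\phi|\le\tfrac12,\quad\textstyle\int\phi=0,\quad\int\chi\phi>0 .$$
The Kullback–Leibler divergence between exponential laws with rates $a,a'\ge1$, censored at one, is at most
$$a\log(a/a')-a+a'\le(a-a')^2.\tag{9}$$

**The hidden factor family.** Let $d\ge n^7$ and $1/n\le w^{1+2\gamma}\le1$. Then $w\ge1/n$, and $s=\lfloor n^2/w\rfloor\le n^3$. For $S\subset\{1,\dots,d\}$ with $|S|=s$, define a law $P_S$ as follows.

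Each individual has an unobserved fair sign $B$. Given $B$, the covariates are independent. They have density $1+Bw^\gamma\phi(z/w)$ for $j\in S$, and are uniform otherwise. The hazard is
$$\alpha_S(z)=1+n^{-2}\sum_{j\in S}\chi(z_j/w).$$
By Lemma 5, $P_S\in\mathcal P_\gamma$.

Given $B$, the variable $\alpha_S(Z)$ has a mean $a_B\in[1,2]$ that does not depend on $S$. Moreover,
$$\delta:=\frac{a_+-a_-}{2}=\frac{sw}{n^2}\,w^\gamma\!\int\chi\phi\asymp w^\gamma,\qquad\operatorname{Var}(\alpha_S(Z)\mid B)\le\frac1{32n^2}.\tag{10}$$
Put $v=w^{1+2\gamma}\int\phi^2\le w^{1+2\gamma}/4$. For independent uniformly chosen $S,S'$ and $y\ge1$,
$$\mathbb E\,y^{|S\cap S'|}\le\sum_{i=0}^s\binom si(y-1)^i(s/d)^i\le\exp(ys^2/d)\le\exp(yd^{-1/7}).\tag{11}$$

**Lemma 6.** *Let $n\ge n_0$, $0\le m\le n$ and $(m+1)w^{1+2\gamma}\le\frac27\log d$. Draw $S$ uniformly, and let $\check\alpha$ be computed from $m$ individuals with law $P_S$. Then $\|\check\alpha-\alpha_S\|_1\ge cw^\gamma$ with probability at least $1/4$, where the norm is that of $P_S$.*

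*Proof.* We may assume $\check\alpha\ge0$. Draw one more individual, with sign $B_*$ and covariates $Z_*$. Put $\check B=1$ if $\int_0^1\check\alpha(t,Z_*)\,dt\ge(a_++a_-)/2$, and $\check B=-1$ otherwise. We show that an accurate estimator would predict $B_*$, and that this is impossible.

Suppose that $\check B\ne B_*$ and $|\alpha_S(Z_*)-a_{B_*}|\le\delta/2$. Then
$$\int_0^1|\check\alpha(t,Z_*)-\alpha_S(Z_*)|\,e^{-t\alpha_S(Z_*)}\,dt\ge e^{-3}\delta/2 .$$
Given $S$ and the sample, the left side has mean $\|\check\alpha-\alpha_S\|_1$. By Markov's and Chebyshev's inequalities, (10) and $w^{2\gamma}\ge1/n$,
$$\mathbb P(\check B\ne B_*\mid S,\text{sample})\le2e^3\|\check\alpha-\alpha_S\|_1/\delta+C/n.\tag{12}$$

We now change the joint law twice. First, generate the $m$ lifetimes with hazards $a_{B_i}$ instead of $\alpha_S(Z_i)$. By (9) and (10), the divergence is at most $1/n$. After this change, the lifetimes are independent of the covariates given the signs.

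Second, condition on all $m+1$ signs and average over $S$. We compare the law of the $m+1$ covariate vectors with the uniform law by the second moment method (Ingster and Suslina, 2003). By (11), the chi-square divergence is
$$\mathbb E(1+v)^{(m+1)|S\cap S'|}-1\le\exp(d^{1/14}d^{-1/7})-1\to0 .$$
So replacing all covariates by independent uniform ones costs $o(1)$ in total variation.

After both changes, $B_*$ is independent of $\check B$. Under the original law, therefore, $\mathbb P(\check B\ne B_*)\ge1/2-o(1)$. By (12),
$$\mathbb P\big(\|\check\alpha-\alpha_S\|_1\ge e^{-3}\delta/16\big)\ge1/2-1/8-o(1).\qquad\square$$

**Proof of Theorem 2(b).** Lemma 6 with $m=n$ and $w^{1+2\gamma}=\log d/(7n)$ gives the lower bound $c(\log d/n)^{\gamma/(2\gamma+1)}$. It remains to prove the bound $c(\log d/n)^{1/5}$ for $n\le d\le e^n$.

For this we take independent uniform covariates. Let $w=c_2(\log d/n)^{1/5}$ for a small constant $c_2$, let $s=\lfloor w^{-3}\rfloor$, and put
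$$\alpha_S=1+w^2\sum_{j\in S}\chi(z_j/w),\qquad|S|=s .$$
Lemma 5 applies.

For $d\ge4s$ there is a family $\mathcal S$ of $s$-subsets with $|S\triangle S'|>s/2$ for distinct members and $\log|\mathcal S|\ge0.2\,s\log(d/s)$ (Massart, 2007, Lemma 4.10). Since $s\le Cn^{3/5}$, we have $\log|\mathcal S|\ge s\log d/15$ for large $n$.

Compare each sample law with the one that has the constant hazard $\int\alpha_S\,dz$, which does not depend on $S$. By (9), the divergence is at most $nsw^5=c_2^5s\log d$. For small $c_2$, Fano's inequality shows that every guess of $S\in\mathcal S$ has average error probability at least $1/2$.

For distinct $S,S'\in\mathcal S$, the variable $V=\alpha_S(Z)-\alpha_{S'}(Z)$ has mean zero. It is thus a sum of between $s/2$ and $2s$ independent centred terms, each bounded by $w^2$ and with variance of order $w^5$. Hence $\mathbb EV^2\asymp w^2$ and
$$\mathbb EV^4\le3(\mathbb EV^2)^2+w^4\,\mathbb EV^2\le C(\mathbb EV^2)^2 .$$
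The Paley–Zygmund inequality gives $\mathbb P(|V|\ge c_3w)\ge c_3$, where $c_3$ depends only on $\chi$. By Chebyshev's inequality, $\mathbb P(\alpha_S(Z)>3)\le w^2\le c_2^2$.

Where both hazards are at most 3, both exposure densities are at least $e^{-3}$. So for any function, the losses under $S$ and $S'$ add up to at least $e^{-3}c_3w(c_3-2c_2^2)$. For small $c_2$ this is at least $2cw$ with $c>0$. An estimator with loss below $cw$ therefore identifies $S$, and the claim follows. $\square$

### A.4 The statistical query lower bound

**Proof of Theorem 3.** We follow the average correlation argument of Feldman et al. (2017). Use the hidden factor family with $w^{1+4\gamma}=c_4/n$, for a small constant $c_4$.

Let $P_S'$ be the law of one record when the hazard $\alpha_S(Z)$ is replaced by $a_B$. By (9), (10) and Pinsker's inequality, $P_S'$ and $P_S$ differ by at most $1/(8n)$ in total variation. Let $P_0$ be the law with hazard $a_B$ and with uniform covariates independent of $B$.

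Let $\pi_\pm$ be the censored exponential densities with rates $a_\pm$, and put $\zeta=(\pi_+-\pi_-)/(\pi_++\pi_-)$. Then $P_0\zeta=0$ and $\eta:=P_0\zeta^2\le Cw^{2\gamma}$. The likelihood ratio of $P_S'$ to $P_0$ is
$$R_S=\frac12\sum_{B=\pm1}(1+B\zeta)\prod_{j\in S}\{1+Bw^\gamma\phi(Z_j/w)\}.$$
With $J=|S\cap S'|$, the binomial theorem gives
$$\begin{aligned}P_0\{(R_S-1)(R_{S'}-1)\}&=\tfrac12\{(1+\eta)(1+v)^J+(1-\eta)(1-v)^J\}-1\\&\le2^J(\eta v+v^2)\le C\,2^Jc_4/n .\end{aligned}\tag{13}$$

Fix a query $q$. Put $p_0=P_0q$ and $\sigma_0^2=p_0(1-p_0)$, which bounds the variance of $q$ under $P_0$. Let $\mathcal B$ be the set of $S$ with $P_S'q-p_0>\sigma_0/(4\sqrt n)$, and suppose that its proportion is at least $d^{-\nu-1}$. Averaging $R_S$ over $\mathcal B$, and using the Cauchy–Schwarz inequality and (13), we get
$$\frac1{16n}\le\frac{Cc_4}{n}\,\mathbb E[2^J\mid S,S'\in\mathcal B].$$
Define $t\ge1$ by $2^t=d^{1/7}$. By Jensen's inequality and (11),
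$$\mathbb E[2^J\mid S,S'\in\mathcal B]\le\big(d^{2\nu+2}\,\mathbb E2^{tJ}\big)^{1/t}\le e\,2^{14(\nu+1)} .$$
For small $c_4$ this is a contradiction. The same argument applies to $1-q$. So for all but a proportion $2d^{-\nu-1}$ of the sets $S$, the mean $p=P_Sq$ satisfies
$$x:=|p-p_0|\le\frac{\sigma_0}{4\sqrt n}+\frac1{8n}.$$
Now $\sigma_0\le\sqrt{p(1-p)}+\sqrt x$ and $2\sqrt{x/n}\le x+1/n$. It follows that $\frac78x\le\frac14\sqrt{p(1-p)/n}+\frac1{4n}$. Hence $p_0$ is an admissible answer under $P_S$.

Answer every query by its $P_0$-mean. This fixes the sequence of queries and the output $f$. The answers are admissible for all but a proportion $2/d$ of the sets $S$. By Lemma 6 with $m=0$, we have $\|f-\alpha_S\|_1\ge cw^\gamma$ for at least a quarter of the sets $S$. Some $S$ has both properties. $\square$
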